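# When Scenario-Wise Moreau Smoothing Is a Random Perturbation

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A two-stage stochastic program can be smoothed by taking the Moreau envelope of each scenario subproblem. Two scenario sets with the same objective can then have different smoothed objectives. For linear programs with complete recourse and random right-hand side, we determine exactly when smoothing never increases the uniform distance between two objectives. This holds if and only if smoothing equals, up to a constant, averaging over a random perturbation of the first-stage decision. We classify all such recourse problems. The main step is a classification of the polytopes on which Euclidean projection is the expected solution of a linear program with additive cost noise. They are the orthogonal products of cyclic simplices and a polytope that admits a segment projecting exactly onto each edge.**

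## I. Introduction

Two-stage linear stochastic programs [1] minimize, over a polyhedron $\mathcal X\subset\mathbb R^n$, an objective

$$f(x)=c^Tx+\sum_s\pi_sQ(x,h_s),\qquad Q(x,h)=\min\{q^Ty \mid Wy=h-Tx,\ y\ge0\}.$$

The smoothing technique [2], [3] makes such problems accessible to fast gradient methods. Biel, Mai and Johansson [4] replace each recourse function by its Moreau envelope, which gives

$$f_\mu(x)=c^Tx+\sum_s\pi_sQ_\mu(x,h_s),\qquad Q_\mu(x,h)=\min_z\Big\{Q(z,h)+\frac{1}{2\mu}\|z-x\|^2\Big\}.$$

Scenario sets are routinely sampled or reduced, and a replacement is judged by how well it reproduces $f$. The Moreau envelope of $f$ itself would preserve such a guarantee, but $f_\mu$ need not. Take $c=0$ and $Q(x,h)=|h_1-x|+|h_2-x|$. The equiprobable scenario sets $\{(1,1),(-1,-1)\}$ and $\{(1,-1),(-1,1)\}$ give the same $f$. For $\mu\le1/2$, they give $f_\mu(0)=2-2\mu$ and $f_\mu(0)=2$. Randomized smoothing [5] has no such defect, because it is linear. We therefore ask for which $(W,q,T)$ scenario-wise smoothing respects the objective, and when it is a randomized smoothing.

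The relation between regularization and perturbation has been studied in choice theory and online learning. Under mild conditions, perturbing a linear objective is equivalent to some regularization [6], [7]. The converse holds on an interval [8], but fails for the logarithmic barrier on a simplex with at least four vertices [6]; see also [9]. On a simplex, representability by noise has a criterion in terms of mixed derivatives [10], and linear demand is known to be an obstruction [11]. On the positive side, the threshold theorem of submodular optimization [12], [13] expresses projection onto an order polytope through a one-parameter family of linear programs. We know of no earlier classification for general polytopes.

In this work, we give such a classification for the Euclidean regularizer in every dimension, allowing arbitrary noise distributions. We then use it to answer the question above for every $(W,q,T)$ with complete recourse and a feasible dual.

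## II. Preliminaries

For a polytope $K$, let $\sigma_K$ be its support function and $\Pi_K$ the Euclidean projection onto it. Let $v_K(y)$ be the maximizer of $\langle y,\cdot\rangle$ over $K$, when unique. The Moreau envelope of $\sigma_K$ with $\mu=1$ is

$$\Phi_K(x)=\max_{u\in K}\{\langle x,u\rangle-\|u\|^2/2\},\qquad \nabla\Phi_K=\Pi_K .$$

For a face $F$, we write $N_F$ for its normal cone, $\operatorname{lin}F$ for its direction space, and $P_F$ for the orthogonal projection onto its affine hull. An edge $e$ is also used as a vector.

### A. Recourse and Noise

We assume complete recourse and dual feasibility, so that $\Lambda=\{\lambda\mid W^T\lambda\le q\}$ is a nonempty polytope. With $\tau(\lambda)=-T^T\lambda$, duality gives

$$Q_\mu(x,h)=\max_{\lambda\in\Lambda}\Big\{\langle\lambda,h\rangle+\langle\tau(\lambda),x\rangle-\frac\mu2\|\tau(\lambda)\|^2\Big\},$$

and $\mu=0$ gives $Q$. Since $Q_\mu(x,h)=\mu Q_1(x/\mu,h/\mu)$, it suffices to study $\mu=1$.

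The subdifferentials $\partial_xQ(x,h)$ are the images of the faces of $\Lambda$. We call them *cells*. For fixed $h$, they form a polyhedral subdivision of $\tau(\Lambda)$. A *kink* is the image of an edge of $\Lambda$, provided it is not a point. If $T$ has full row rank, the kinks are the edges of $\tau(\Lambda)$.

Smoothing is *stable* if, for all $\mu>0$ and any two finite scenario distributions with objectives $f,f'$ and common $(c,W,q,T)$,

$$\sup_{x\in\mathbb R^n}|f_\mu(x)-f'_\mu(x)|\le\sup_{x\in\mathbb R^n}|f(x)-f'(x)|.$$

A random vector $Z$ *represents* a polytope $K$ if, for every $x$, the maximizer $v_K(x-Z)$ is almost surely unique and

$$\Pi_K(x)=\mathbb E\,v_K(x-Z).\tag{1}$$

Equivalently, $\mathbb E[\sigma_K(x-Z)-\sigma_K(-Z)]=\Phi_K(x)-\Phi_K(0)$ for all $x$. This property depends only on $P_KZ$. It is preserved when $K$ and $Z$ undergo the same rigid motion. A vector that represents each factor of an orthogonal product represents the product.

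### B. Two Families of Polytopes

An *axis* of $K$ is a segment whose orthogonal projection onto the line of each edge is exactly that edge. A *Thales polytope* is a polytope with an axis. Points, boxes and right triangles are examples.

For $m\ge3$, take weights $w_1,\dots,w_m>0$ with sum $\omega$, and vectors $e_k$ with

$$\langle e_j,e_k\rangle=w_j\delta_{jk}-w_jw_k/\omega .$$

These vectors sum to zero. Put $a_k=e_1+\dots+e_k$ and $a_0=a_m$. A *cyclic simplex* is a simplex congruent to $\Delta=\operatorname{conv}\{a_1,\dots,a_m\}$; these form the acute case of Fiedler's cyclic simplices [14]. The edges $[a_{k-1},a_k]$ form its *cycle*. The *cycle law* picks the $k$th of these edges with probability $w_k/\omega$, and then a uniform point on it.

Deleting a vertex merges two weights. Hence all faces of dimension at least two are cyclic, and all triangular faces are acute.

Write $u=\sum_ku_ke_k$ and set $u_{k+m}=u_k-1$, extending $w_k,e_k,a_k$ periodically. Then $u$ has barycentric coordinates $u_k-u_{k+1}$, and

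$$\langle u,e_k\rangle=w_k(u_k-\bar u)\quad(1\le k\le m),\qquad \bar u=\frac1\omega\sum_{k=1}^mw_ku_k.\tag{2}$$

The barycentric coordinates therefore have gradients $e_k/w_k-e_{k+1}/w_{k+1}$. Their Gram matrix is the Laplacian of a cycle with edge weights $1/w_k$. This Gram matrix determines a simplex up to congruence, so a simplex is cyclic exactly when the matrix is the Laplacian of a positively weighted cycle. In particular, every acute triangle is cyclic.

## III. Main Results

*Theorem 3.1:* A polytope is represented by some random vector if and only if it is an orthogonal product of a Thales polytope and zero or more cyclic simplices.

*Theorem 3.2:* Assume complete recourse and dual feasibility, and let $K=\tau(\Lambda)$. The following are equivalent.

(a) Smoothing is stable.

(b) There are a bounded random vector $Z$ and a constant $\kappa$ such that

$$Q_\mu(x,h)=\mathbb E\,Q(x-\mu Z,h)-\mu\kappa\qquad\text{for all }x,\ h\text{ and }\mu>0.$$

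(c) $K$ is an orthogonal product $K_0\times\Delta_1\times\dots\times\Delta_r$, with $r\ge0$ and each $\Delta_j$ a cyclic simplex, and there is a segment $I$ with the following property. Every kink is either an edge of $K$ parallel to some $\Delta_j$, or is parallel to $K_0$ and equals the orthogonal projection of $I$ onto its line.

*Remark 3.1:* The noise is explicit. Its $K_0$-component is uniform on the projection of $I$, and its $\Delta_j$-components follow the cycle laws. The joint law is arbitrary, so one uniform random number can drive all components. In the stable case, the smoothed problem is thus itself a stochastic linear program, up to a constant. It has the same $(W,q,T)$ and the right-hand side $h+\mu TZ$.

## IV. Classification of Polytopes

### A. Basic Properties

*Lemma 4.1:* Let $\Lambda$ be any polytope, and suppose that

$$\mathbb E[Q(x-Z,h)-Q(-Z,0)]=Q_1(x,h)-Q_1(0,0)\qquad\text{for all }x,h.\tag{3}$$

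Then $Z$ represents every cell.

*Proof:* Let $\eta$ expose the face $F$ of $\Lambda$, and let $t\to\infty$. Then $Q(x,t\eta)-t\sigma_\Lambda(\eta)\to\sigma_{\tau(F)}(x)$ and $Q_1(x,t\eta)-t\sigma_\Lambda(\eta)\to\Phi_{\tau(F)}(x)$. Apply bounded convergence to the increments of (3) in $x$. ■

*Lemma 4.2:* Let $Z$ represent $K$, and let $F$ be a face.

(i) $Z$ represents $F$, and $P_FZ\in F$ almost surely.

(ii) If $F$ is a simplex, it determines the law of $P_FZ$. If $F$ is an edge, this law is uniform.

(iii) The vertices of $K$ are equidistant from $\mathbb E P_KZ$.

*Proof:* Lemma 4.1 with $\Lambda=K$ and $T=-I$ shows that $Z$ represents $F$. Work in the affine hull of $F$, and suppose that a point $z\notin F$ is in the support of $Z$. Put $x=\Pi_F(z)$ and $\nu=z-x$. Since $x$ maximizes $\langle\nu,\cdot\rangle$ over $F$, so does $v_F(x-Z)$ almost surely, by (1). But for $Z$ near $z$, it minimizes $\langle\nu,\cdot\rangle$. This is impossible, since $F$ has positive width along $\nu$.

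For a simplex with vertex $a$, the probability that $v_F(x-Z)=a$ is a barycentric coordinate of $\Pi_F(x)$. As a function of $x$, it gives the joint distribution function of the variables $\langle Z,a-b\rangle$, where $b$ runs over the other vertices. This proves (ii). Consequently $\mathbb EP_KZ$ projects to the midpoint of each edge, which proves (iii). ■

### B. Sufficiency

*Proposition 4.3:* The uniform law on an axis of $K$ represents $K$. If the axis lies in the affine hull of $K$ and has endpoint $p$, then

$$\langle a-p,b-a\rangle\le0\qquad\text{for all vertices }a,b.\tag{4}$$

*Proof:* Project the axis onto the affine hull and translate it to $[0,d]$. Each edge can be oriented $a\to b$ so that

$$\langle a,b-a\rangle=0,\qquad\langle d,b-a\rangle=\|b-a\|^2=\|b\|^2-\|a\|^2 .$$

In a face $F$, the vertex $b_F$ minimizing $\langle d,\cdot\rangle$ has only outgoing edges, so $b_F\perp\operatorname{lin}F$. Thus $b_K=0$, and $\|a\|^2=\langle a,d\rangle$ at every vertex. Also, $\langle a,a'-a\rangle\le0$ for every neighbor $a'$ of $a$, which gives (4).

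Let $V_t$ be a vertex maximizing $\langle x-td,\cdot\rangle$, and put $u=\int_0^1V_t\,dt$. By (4),

$$\tfrac12\|u\|^2=\int_0^1\!\!\int_0^t\langle V_s,V_t\rangle\,ds\,dt\le\int_0^1t\langle d,V_t\rangle\,dt .$$

Hence $\int_0^1\sigma_K(x-td)\,dt\le\Phi_K(x)$.

For the reverse inequality, let $\varphi(t)=\max_{u\in K}\{t\langle x,u\rangle-t^2\|u\|^2/2\}$. For $t>0$, let $u$ be the maximizer and $F$ the smallest face containing it. Since $x-tu\in N_F$,

$$\varphi'(t)=\langle x-tu,u\rangle=\langle x-tu,b_F\rangle=\langle x-td,b_F\rangle\le\sigma_K(x-td).$$

Integrate, using $\varphi(0)=0$ and $\varphi(1)=\Phi_K(x)$. ■

*Proposition 4.4:* The cycle law represents a cyclic simplex $\Delta$.

*Proof:* Fix $u\in\Delta$. Parametrize the cycle by $z=a_{j-1}+\theta e_j$, with $1\le j\le m$ and $\theta\in[0,1]$. Put

$$t=\bar u-(w_1+\dots+w_{j-1}+\theta w_j)/\omega .$$

Under the cycle law, $t$ is uniform on an interval of length one. It is a weighted average of $u_j\ge\dots\ge u_{j+m}$. By (2),

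$$\langle u-z,e_k\rangle=w_k(u_k-t)\qquad(j<k<j+m).$$

So $v_\Delta(u-z)=a_k$ when $u_k>t>u_{k+1}$. Each vertex $a_k$ is therefore selected with probability $u_k-u_{k+1}$, and $\mathbb E\,v_\Delta(u-Z)=u$.

Thus $\Psi=\mathbb E\sigma_\Delta(\cdot-Z)$ satisfies $u\in\partial\Psi(u)$ on $\Delta$, so $\Psi(u)=\|u\|^2/2+\kappa$ there for some constant $\kappa$. For arbitrary $x$ and $u=\Pi_\Delta(x)$,

$$\Psi(u)+\langle u,x-u\rangle\le\Psi(x)\le\Psi(u)+\sigma_\Delta(x-u).$$

Both bounds equal $\Phi_\Delta(x)+\kappa$. ■

In other coordinates, this noise is a circular-city model of demand [15].

### C. Polygons

For the rest of this section, $Z$ represents $K$. We work in the affine hull of $K$, taken to be $\mathbb R^n$. The support of $Z$ is a compact set $S\subset K$.

Call a polygon *diametral* if it is a right triangle, or a quadrilateral other than a rectangle that has two opposite right angles. Its *diameter* joins the two vertices whose angles are not right, and is an axis.

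*Lemma 4.5:* Each two-dimensional face $F$ is a rectangle, an acute triangle, or diametral. In the last case, $P_FZ$ is uniform on the diameter.

*Proof:* Assume $F=K$. Let $e$ be an edge with no right angle at either end, and let $\nu$ be its normal. Suppose that a relative interior point $x$ of $e$ is not in $S$.

If $x\in z+N_{e'}$ for some $z\in S$ and some edge $e'\ne e$, then $x$ lies strictly between $z$ and $P_{e'}z\in e'$. Both points then belong to $e$, so $e$ meets $e'$ at a right angle, which we excluded. Hence a ball around $x$ misses all the closed sets $S+N_{e'}$ with $e'\neq e$. By (1), $\langle\nu,\Pi_K\rangle$ is constant on this ball, which is false.

So $e\subset S$. By Lemma 4.2(i), $e$ projects into both adjacent edges, and both of its angles are acute.

It follows that both neighbors of an obtuse vertex have right angles. Since $K$ is inscribed in a circle, both are then adjacent to the antipode of that vertex, and $K$ is a diametral quadrilateral. A polygon without obtuse angles is a triangle or a rectangle.

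A diametral polygon has at least three edge directions. Lemma 4.2(ii) therefore determines the mean and covariance of $Z$, and they are those of the uniform law on the diameter. So $Z$ lies on that line, and is uniform on the diameter by Lemma 4.2(ii). ■

### D. Acute Triangles

The key observation is that an acute triangle creates a jump in curvature that no other face can cancel.

*Lemma 4.6:* If $\Theta$ is an acute triangular face, then $S+N_\Theta$ does not meet the interior of $K$.

*Proof:* The vector $P_\Theta Z$ has the cycle law on the boundary of $\Theta$. Fix an edge of $\Theta$, with outer unit normal $\nu\in\operatorname{lin}\Theta$. Translate so that the edge lies in $H=\nu^\perp$. It suffices to treat points in the support of the law of $Z$ restricted to $H$.

Write $Z=\bar Z+\zeta\nu$ with $\bar Z\in H$. Then $\zeta\le0$ and $0<\Pr(\zeta=0)<1$. By Lemma 4.2(ii), no edge is parallel to $\nu$.

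Let $\mathcal F$ be the set of two-dimensional faces $F$ with $\nu\in\operatorname{lin}F$. None is diametral, since $\zeta$ would then be constant or uniform. So each $F\in\mathcal F$ is a rectangle or an acute triangle. In the latter case, the atom of $\zeta$ forces an edge of $F$ to lie in $H$, with the third vertex below it.

Take a continuous $\chi\ge0$ with compact support in $H\cap\operatorname{int}K$. For $z\in H$, define

$$g_z(t)=\int_H\chi(x+z)\,\sigma_K(x+t\nu)\,dx .$$

The distributional Hessian of $\sigma_K$ is the sum over edges of $ee^T/\|e\|$ times surface measure on $N_e$. With bars denoting projection onto $H$, the coarea formula gives

$$g_z''(t)=\sum_e\frac{\langle e,\nu\rangle^2}{\|\bar e\|}\int_{N_e\cap(H+t\nu)}\chi(\bar y+z)\,dy,$$

where the integrals are $(n-2)$-dimensional.

This expression is bounded uniformly in $z$ and $t$. The term for $e$ is continuous in $t$, except at $t=0$ when $N_e$ has a facet in $H$. Such a facet is $N_F$ for some $F\in\mathcal F$ containing $e$. The cone $N_e$ then lies above or below $H$ according as $e$ is an upper or lower edge of $F$. Hence

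$$g_z''(0-)-g_z''(0+)=\sum_{F\in\mathcal F}\gamma_F\int_{N_F}\chi(y+z)\,dy .\tag{5}$$

Here $\gamma_F$ is the sum of $\langle e,\nu\rangle^2/\|\bar e\|$ over the lower edges of $F$, minus the sum over its upper edges. For a rectangle, $\gamma_F=0$. For each triangle, the only upper edge lies in $H$, so $\gamma_F>0$.

Up to a constant, $\mathbb E g_{\bar Z}(t-\zeta)$ equals $\int_H\chi(x)\Phi_K(x+t\nu)\,dx$. This is quadratic in $t$ near zero, because $\Phi_K=\|\cdot\|^2/2$ on $K$. Its second derivative therefore has no jump at zero. By bounded convergence and (5),

$$\mathbb E\Big[\mathbf 1_{\{\zeta=0\}}\sum_{F\in\mathcal F}\gamma_F\int_{N_F}\chi(y+Z)\,dy\Big]=0 .$$

All terms are nonnegative, $\gamma_\Theta>0$, and $\chi$ is arbitrary. The claim follows. ■

*Lemma 4.7:* Let $\Delta'$ be a facet of a cyclic simplex $\Delta$. There is a triangular face $\Theta$ of $\Delta$ with the following property. For every non-vertex point $z\in\Delta'$ of the cycle, some $y\in\operatorname{lin}\Delta$ normal to $\Delta$ at $\Theta$ satisfies $z+y\in\operatorname{relint}\Delta'$.

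*Proof:* Let $\Delta'$ omit $a_0$, and take $\Theta=\operatorname{conv}\{a_{m-1},a_0,a_1\}$. The coefficients of $z$ are $(1,\dots,1,\theta,0,\dots,0)$, with $z_1=1$ and $z_m=0$. Choose $1=u_1>\dots>u_m=0$ with $\bar u=\bar z$, and put $y=u-z$.

By (2), the numbers $\langle y,e_k\rangle$ vanish for $k=1,m$ and sum to zero. They are first nonpositive and then nonnegative. So $\langle y,a_k\rangle\le0$ for all $k$, with equality on $\Theta$. ■

If $\Delta$ is a face of $K$ exposed by $\eta$, then such a $y$ satisfies $\eta+\varepsilon y\in N_\Theta$ for small $\varepsilon>0$. Moreover, $z+\varepsilon y\in\operatorname{relint}\Delta'$.

*Proposition 4.8:* $K$ is an orthogonal product of cyclic simplices and a polytope with no acute triangular face.

*Proof:* We use induction on $n$, the cases $n\le2$ being trivial. Suppose that $K$ has an acute triangle and is not a cyclic simplex. Let $\Delta$ be a cyclic face of maximum dimension. It suffices to split off one cyclic factor, since the other factor is congruent to a face.

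*Case 1: $\Delta$ has codimension at least two.* Use coordinates in $\operatorname{lin}\Delta\times(\operatorname{lin}\Delta)^\perp$, and let $\bar K$ be the projection of $K$ onto the second factor. Some vertex $b$ of $\bar K$ has fiber $\Delta\times\{b\}$.

The preimage of an edge $[b,b']$ is a proper face of $K$. By induction and the maximality of $\Delta$, it equals $\Delta\times[b,b']$. Since the graph of $\bar K$ is connected, every vertex of $\bar K$ has a fiber of this form. In particular, $\Delta\times\bar K\subset K$.

Fix a facet $\Delta'$ of $\Delta$. Choose $(z_1,z_2)\in S$ and $y$, with $z_1$ and $y$ as in Lemma 4.7. Choose a generic $\eta$ with $z_2+\eta\in\operatorname{int}\bar K$. It exposes some face $\Delta\times\{b\}$.

By Lemma 4.6, the point $(z_1+\varepsilon y,z_2+\eta)$ is not interior to $K$ for small $\varepsilon$. It lies in the relative interior of $\Delta'\times\bar K$, so the hyperplane spanned by that set supports $K$. This holds for every $\Delta'$, and hence $K=\Delta\times\bar K$.

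*Case 2: $\Delta$ is a facet.* Write $Z=(Z_1,\zeta)$, where $\zeta\ge0$ is the height above $\Delta$. Consider a neighboring facet $G$ that meets $\Delta$ in its facet $\Delta'$. For $n\ge4$, induction shows that $G$ is a cyclic simplex or a right prism over $\Delta'$. For $n=3$, it may also be diametral.

Call $G$ *heavy* if $\Pr(P_GZ\in\Delta')>0$. By the laws found above, this means that $G$ is cyclic, or is a right triangle with hypotenuse $\Delta'$. Call $G$ *vertical* if its dihedral angle with $\Delta$ is right. A vertical $G$ is heavy exactly when $\Pr(\zeta=0)>0$.

If $G$ is not vertical, we claim that $\Pr(Z\in\Delta')>0$, so that $G$ is heavy. Take $(z_1,s)\in S$ with $z_1$ as in Lemma 4.7; such points have positive probability. If the dihedral angle is acute, then $S\subset K$ forces $s=0$. If it is obtuse and $s>0$, choose $\varepsilon$ small and then $\delta>0$ small. The point $(z_1+\varepsilon y,\delta)$ is interior to $K$ and belongs to $(z_1,s)+N_\Theta$, contrary to Lemma 4.6. This proves the claim.

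*Case 2a: $\Pr(Z\in\Delta)=0$.* All neighbors are then vertical, and none is heavy. For a diametral neighbor, $\zeta$ is a nonconstant affine function of $P_{\Delta'}Z$. Two such neighbors would confine $Z_1$ to a line, so at most one neighbor is not a prism.

Every vertex of $\Delta$ therefore lies in a prism. By Lemma 4.2(ii), the prisms have a common height $\ell$, and $\zeta$ is uniform on $[0,\ell]$. Hence

$$\Delta\times[0,\ell]\subset K\subset\Delta\times[0,\infty).$$

So $K=K'+[0,\ell\nu]$ for some polytope $K'$, where $\nu$ is the upward unit vector. Up to a constant,

$$\Phi_K(x)=\mathbb E\sigma_{K'}(x-Z)+\ell\,\mathbb E(x_n-\zeta)_+ .$$

For $0<x_n<\ell$, the last term has second derivative one along $\nu$. Since $\Phi_K$ is 1-smooth, the first term is affine along $\nu$ in this slab.

Take its second difference with step $\varepsilon\nu$ at a point $z\in S$ of the slab. The integrand is continuous and nonnegative, and it has mean zero. At $Z=z$, it equals $\varepsilon$ times the height of $K'$. So $K'$ has height zero, and $K=\Delta\times[0,\ell]$.

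*Case 2b: Every cyclic facet contains $Z$ with positive probability.* This is the remaining case, and we show that it cannot occur. All neighbors of cyclic facets are now heavy.

First, each vertex $a$ of a cyclic facet $\Delta$ belongs to $S$. Choose $z\in S$ with $P_\Delta z=a$, and a neighbor $G$ containing $a$. The point $P_Gz\in G$ projects to $a$ on $\Delta'$. All angles between edges of $G$ at $a$ are acute, so $P_Gz=a$. Thus $z-a$ is orthogonal to two nonparallel facets, and $z=a$.

Next, suppose that $n=3$ and some neighbor of $\Delta$ is a right triangle. Then $S$ lies in a plane. This plane contains the vertices of $\Delta$, so $S$ is the boundary of $\Delta$. It follows that $\Delta$ is the only acute facet and that every diametral facet is vertical. All three neighbors are then vertical right triangles, and $K\subset\Delta\times[0,\infty)$.

Let $[a,b]$ be a leg of one of them, with $a\in\Delta$. The other facet through this leg is neither $\Delta$ nor vertical, so it is a rectangle. But $\langle b-a,u-a\rangle>0$ for all $u\in K\setminus\{a\}$, a contradiction.

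Thus all neighbors of cyclic facets are cyclic. So all facets are cyclic, and all vertices belong to $S$. By Lemma 4.2(i), $P_GK\subset G$ for every facet $G$.

We finish with a classical argument for polytopes without obtuse dihedral angles [16]. Projecting a relative interior point of another facet onto $G$ shows that distinct outer normals have nonpositive inner products. Their Gram matrix is irreducible, since otherwise $K$ would be a product and have a rectangular face. By the Perron–Frobenius theorem, its kernel has dimension at most one. So $K$ is a simplex.

Let $L$ be the Gram matrix of the gradients of its barycentric coordinates. The foot of the altitude from a vertex $a$ has coordinates $-L_{ab}/L_{aa}$, for $b\neq a$. Since $a\in S$, this foot lies on the cycle of the opposite facet. It is not a vertex, because all triangles are acute. Each row of $L$ therefore has exactly two nonzero off-diagonal entries. So $L$ is the Laplacian of a cycle and $K$ is cyclic, contrary to assumption. ■

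### E. Existence of an Axis

*Proposition 4.9:* Suppose that $K$ has no acute triangular face. Then there is a segment that projects exactly onto $[a,b]$ whenever $a\ne b$ are vertices and $Z$ represents $[a,b]$. In particular, $K$ is a Thales polytope.

*Proof:* Translate so that $\mathbb EZ=0$. For every edge, $X_e=\langle Z,e\rangle/\|e\|^2$ is uniform on $[-\frac12,\frac12]$. Put two edges in the same class when $X_e=\pm X_{e'}$ almost surely. Orient the edges of class $j$ so that they share one variable $X_j$.

By Lemma 4.5, a two-dimensional face either has all its edges in one class or is a rectangle. Opposite edges of a rectangle are in the same class. In both cases, the class-$j$ edge vectors sum to zero around the face.

As in [17], this gives a Minkowski decomposition $K=\sum_jK_j$ in which the edges of $K_j$ are translates of the class-$j$ edges. Indeed, summing class-$j$ edges along paths defines a map $a\mapsto a^{(j)}$ on vertices. The function $y\mapsto\langle y,v_K(y)^{(j)}\rangle$ is continuous and is convex across each wall of the normal fan. It is the support function of $K_j$, up to translation.

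The projection of $Z$ onto $\operatorname{lin}K_j$ is $X_jd_j$, where $d_j\in\operatorname{lin}K_j$ satisfies $\langle d_j,e\rangle=\|e\|^2$ on class $j$. Hence

$$\Pi_K(x)=\sum_j\int_{-1/2}^{1/2}v_{K_j}(x-td_j)\,dt .$$

For generic $x$, the $j$th integrand follows an edge path $\Gamma_j$ and crosses its edge $e$ at time $\langle x,e\rangle/\|e\|^2$. Differentiating gives

$$\sum_j\sum_{e\in\Gamma_j}\frac{ee^T}{\|e\|^2}=\nabla\Pi_K(x)\preceq I .$$

All edges in these paths are therefore mutually orthogonal.

Choose $z\in S$ with $|X_j(z)|<1/2$ for all $j$. For generic $x$ near $z$, the path $\Gamma_j$ joins the two vertices of $K_j$ that are extreme for $d_j$. Its edges thus sum to a fixed vector $D_j$. Any prescribed edge $e$ of $K_k$ belongs to $\Gamma_k$ for some such $x$: take $x-z$ small and near the relative interior of the normal cone of $e$.

Orthogonality now gives $\langle D_j,e\rangle=\delta_{jk}\|e\|^2$. Hence $D_j=d_j$, and $d_j\perp\operatorname{lin}K_k$ for $k\ne j$. It follows that $Z=\sum_jX_jd_j$. It also follows that $[-d/2,d/2]$ is an axis for every choice of signs in $d=\sum_j\pm d_j$.

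For vertices $a,b$, inequality (4) and $\|a\|=\|b\|$ give

$$\sum_j|\langle d_j,b-a\rangle|\le\|b-a\|^2 .$$

If $Z$ represents $[a,b]$, then $\sum_j\langle d_j,b-a\rangle X_j$ has $L^2$ norm $\|b-a\|^2/\sqrt{12}$. This forces equality in the triangle inequality. Distinct $X_j$ are not proportional, so exactly one coefficient is nonzero, and its absolute value is $\|b-a\|^2$. Thus $d=\sum_jd_j$ gives the required segment. ■

Propositions 4.3, 4.4, 4.8 and 4.9 prove Theorem 3.1.

## V. Stable Smoothing

We now prove Theorem 3.2. All three statements hold if $K$ is a point, so assume that it is not.

*Proof that (b) implies (a):* We have $f_\mu(x)-f'_\mu(x)=\mathbb E(f-f')(x-\mu Z)$. ■

*Proof that (a) implies (b):* Fix a finite set of right-hand sides. On this set and modulo constants, $Q_1(0,\cdot)$ lies in the closed absolutely convex hull of the functions $Q(-z,\cdot)$, with $z\in\operatorname{lin}K$. Otherwise, separation gives weights $\alpha_h$ with sum zero and

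$$\sum_h\alpha_hQ_1(0,h)>\sup_{z}\Big|\sum_h\alpha_hQ(-z,h)\Big|.$$

The supremum is unchanged if $z$ ranges over $\mathbb R^n$. The normalized positive and negative parts of $\alpha$ would then violate (a).

Exhaust a countable dense set of right-hand sides, and use uniform Lipschitz continuity in $h$. We obtain signed measures $\rho_k$ on $\operatorname{lin}K$, of total variation at most one, such that

$$\int[Q(x-z,h)-Q(-z,0)]\,d\rho_k(z)\to Q_1(x,h)-Q_1(0,0).\tag{6}$$

This holds first for $x=0$ and all $h$, and then for all $x$ on replacing $h$ by $h-Tx$.

For each vertex $a$ of $K$, choose $y_a$ with $\langle y_a,a-b\rangle\ge1$ for all other vertices $b$. Put

$$\Omega=\sum_a[\sigma_K(y_a)+\sigma_K(-y_a)],\qquad J_R(\psi)=\sum_a[\psi(Ry_a)+\psi(-Ry_a)-2\psi(0)].$$

The set $B_R=\{z\in\operatorname{lin}K\mid Ry_a-z\in N_a\text{ for all }a\}$ is compact. For $\psi=\sigma_K(\cdot-z)$, we have $0\le J_R(\psi)\le R\Omega$. If $z\notin B_R$, the upper bound improves to $R(\Omega-1)$. On the other hand, $J_R(\Phi_K)\ge R\Omega-C$ with $C$ independent of $R$.

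Taking $h=0$ in (6) therefore gives $\liminf_k\rho_k^+(B_R)\ge1-C/R$. The negative parts thus tend to zero, and a subsequence of the positive parts converges weakly to a probability law.

The integrand in (6) is bounded and continuous in $z$, so a vector $Z$ with this law satisfies (3). It is bounded by Lemmas 4.1 and 4.2(i). Scaling gives (b). ■

*Proof that (b) implies (c):* By Lemma 4.1, $Z$ represents $K$ and every cell. The endpoints of each kink are equidistant from $\mathbb EZ$. Since the graph of $\Lambda$ is connected, all its vertices map to one sphere, and hence to vertices of $K$.

Proposition 4.8 gives $K=K_0\times\Delta_1\times\dots\times\Delta_r$, where $K_0$ has no acute triangle. Fix $h$ and $j$, and write $K=\Delta_j\times\bar K$. We claim that every full-dimensional cell for this $h$ has the form $\Delta_j\times C'$.

A face $\Delta_j\times\{b\}$ is a simplex, so it is not subdivided and lies in some full-dimensional cell $C$. By Proposition 4.8, it lies in a face of $C$ that is a translate of a cyclic factor. Any further vertex $(a,b')$ of that face would create a right angle at $(a,b)$. Hence $C=\Delta_j\times C'$.

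Every facet of $C$ not in the boundary of $K$ again contains a face $\Delta_j\times\{b'\}$. The claim therefore propagates to all full-dimensional cells.

Every kink is an edge of a full-dimensional cell for some $h$. So it is either an edge of $K$ parallel to some $\Delta_j$, or it is parallel to $K_0$. In the latter case, its projection joins two vertices of $K_0$ and is represented by $Z$. Proposition 4.9 supplies $I$. ■

*Proof that (c) implies (b):* Choose $Z$ as in Remark 3.1. It represents every kink. As above, the vertices of $\Lambda$ map to vertices of $K$, all equidistant from $\mathbb EZ$.

An edge of a cell $C$ is the image of a face of $\Lambda$. The vertices of that face map to its two endpoints, so the edge is a kink. Each edge of $C$ is thus parallel to one factor of $K$. Hence a vertex maximizing $\langle y,\cdot\rangle$ over $C$ also maximizes each component of $y$, and $C$ is the product of its projections.

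These projections are faces of the $\Delta_j$ and a polytope with axis $I$. So $Z$ represents $C$, that is,

$$\mathbb E\sigma_C(x-Z)=\Phi_C(x)+\kappa .$$

At a vertex $a$ of $C$, equation (1) gives $v_C(a-Z)=a$ almost surely. Therefore $\kappa=\|a\|^2/2-\langle a,\mathbb EZ\rangle$. This value is the same for all cells, including $K$.

Given $x$ and $h$, let $x_0$ be the proximal point that defines $Q_1(x,h)$. Then $u=x-x_0$ belongs to the cell $C=\partial_xQ(x_0,h)$, and

$$\sigma_C(u-Z)\le Q(x-Z,h)-Q(x_0,h)\le\sigma_K(u-Z).$$

Both bounds have expectation $\|u\|^2/2+\kappa$. Hence $\mathbb EQ(x-Z,h)=Q_1(x,h)+\kappa$. ■

## VI. Examples and Consequences

*Simple recourse.* Let $\Lambda$ be a full-dimensional box. Then smoothing is stable exactly when the nonzero rows of $T$ are pairwise orthogonal. In that case, the kinks are the edges of a box. Conversely, stability places all points $a,\ a+e,\ a+e',\ a+e+e'$ arising from a rectangular face on one sphere, which forces $e\perp e'$.

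*Simplices.* By (4), the vertices of a Thales simplex, ordered along the axis, have mutually orthogonal increments. A simplex is therefore representable exactly when it is such an orthoscheme or is cyclic. In particular, smoothing $\max_{i\le n}(h_i-x_i)$ is stable exactly when $n\le3$.

*Lost sales in a network.* Let $Q$ be the least total unmet demand in a directed network with free, uncapacitated arcs, where $x$ gives the supplies at selected nodes. Then $\Lambda$ consists of the $\lambda\in[0,1]^p$ with $\lambda_j\le\lambda_i$ on each arc $(i,j)$. Its edges join nested 0–1 vectors, so (c) holds with $I=[0,-\mathbf 1]$ and $r=0$. We recover a form of the threshold theorem [12], [13]:

$$Q_\mu(x,h)=\int_0^1Q(x+\mu t\mathbf 1,h)\,dt .$$

Proposition 4.3 goes beyond this known case. For example, a diametral quadrilateral is not affinely equivalent to an order polytope.

Stability also yields a second-order bound on the smoothing error after a shift.

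*Corollary 6.1:* Suppose that smoothing is stable, and that $|f-g|\le\delta$ on $\mathbb R^n$ for some $L$-smooth function $g$. Let $o$ and $R$ be the center and radius of the sphere through the vertices of $K$, within its affine hull. If $\hat x$ minimizes $f_\mu(x+\mu o)$ over $\mathcal X$, then

$$f(\hat x)-\inf_{\mathcal X}f\le2\delta+L\mu^2R^2/2 .$$

*Proof:* Take $Z\in K$ as in Remark 3.1, so that $\mathbb EZ=o$ and $\|Z-o\|\le R$. Up to a constant, $f_\mu(x+\mu o)=\mathbb Ef(x-\mu(Z-o))$. By Jensen's inequality and the smoothness of $g$, this expectation lies between $f(x)$ and $f(x)+2\delta+L\mu^2R^2/2$. ■

## VII. Concluding Remarks

For complete linear recourse with random right-hand side, we have shown that scenario-wise Moreau smoothing is stable exactly when it is a random perturbation, and we have classified these cases. In all of them, one random number and one linear program per scenario give an unbiased estimate of the smoothed gradient. In every other case, some pair of scenario sets is driven further apart by smoothing.

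The classification concerns stability with constant one over all right-hand sides. We have not determined when stability holds with a larger constant, or how the answer changes when $q$ or $T$ is random.

## References

[1] J. R. Birge and F. Louveaux, *Introduction to Stochastic Programming*. Springer, 2011.

[2] Y. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming*, vol. 103, 2005.

[3] S. Ahmed, "Smooth minimization of two-stage stochastic linear programs," manuscript, Georgia Institute of Technology, 2006.

[4] M. Biel, V. V. Mai, and M. Johansson, "A fast smoothing procedure for large-scale stochastic programming," in *IEEE Conference on Decision and Control*, 2021.

[5] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM Journal on Optimization*, vol. 22, 2012.

[6] J. Hofbauer and W. H. Sandholm, "On the global convergence of stochastic fictitious play," *Econometrica*, vol. 70, 2002.

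[7] Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert, and F. Bach, "Learning with differentiable perturbed optimizers," arXiv:2002.08676, 2020.

[8] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Conference on Learning Theory*, 2014.

[9] G. Feng, X. Li, and Z. Wang, "Analysis of discrete choice models: A welfare-based framework," arXiv:1503.01854, 2015.

[10] M. Armstrong and J. Vickers, "Which demand systems can be generated by discrete choice?" *Journal of Economic Theory*, vol. 158, 2015.

[11] S. Jaffe and E. G. Weyl, "Linear demand systems are inconsistent with discrete choice," *B.E. Journal of Theoretical Economics*, vol. 10, 2010.

[12] A. Chambolle and J. Darbon, "On total variation minimization and surface evolution using parametric maximum flows," *International Journal of Computer Vision*, vol. 84, 2009.

[13] F. Bach, "Learning with submodular functions: A convex optimization perspective," *Foundations and Trends in Machine Learning*, vol. 6, 2013.

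[14] M. Fiedler, *Matrices and Graphs in Geometry*. Cambridge University Press, 2011.

[15] S. C. Salop, "Monopolistic competition with outside goods," *Bell Journal of Economics*, vol. 10, 1979.

[16] H. S. M. Coxeter, "Discrete groups generated by reflections," *Annals of Mathematics*, vol. 35, 1934.

[17] G. C. Shephard, "Decomposable convex polyhedra," *Mathematika*, vol. 10, 1963.
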